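# On the trade-off bounds of compromise solutions in multiple objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every compromise solution is properly efficient, but the trade-off bound given by Soleimani-damaneh and Zamani grows exponentially with the exponent $p$ of the norm. We determine how far it can be improved when compromise solutions approximate a target with trade-off bound $M>1$. The problems have $m$ objectives and an image set whose sum with the ordering cone is closed.

With equal weights and a target on the diagonal through the utopia point, the trade-offs stay bounded as $p\to\infty$. We find their worst-case upper limit exactly; it is asymptotic to $m^{M+1}$ for large $M$. The worst-case lower limit is $M$ for two objectives, but exponential in $M$ for three or more, already for linear programs.

With arbitrary targets and freely chosen weights, the least exponent that guarantees relative error $\varepsilon$ and trade-off bound $L$ is $M\Phi(L)/\varepsilon+O(1)$ as $\varepsilon\to0$. The function $\Phi$ is explicit, and is finite exactly when $L>(m-1)(M+1)-1$.

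**Mathematics Subject Classification.** 90C29.

**Keywords.** Multiple objective programming, compromise solution, proper efficiency, trade-off bound.

## 1. Introduction and preliminaries

Let $m\ge2$, $X\subseteq\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^m$. The problem

$$\min_{x\in X}\ f(x)=\big(f_1(x),\dots,f_m(x)\big)\tag{MOP}$$

will be studied through its image set $Y:=f(X)$. Vector inequalities are componentwise. The nonnegative and positive orthants are $\mathbb R^m_\geqq$ and $\mathbb R^m_>$, and $\mathbf 1:=(1,\dots,1)$. For $L>0$, let $v^i_L$ be the vector whose $i$th coordinate is $-L$ and whose other coordinates are $1$, and put

$$g_L(z):=\min_l z_l+L\max_l z_l .$$

The function $g_L$ is continuous, nondecreasing and positively homogeneous.

**Definition 1.1** [5]**.** A point $y\in Y$ has *trade-off bound* $L>0$ if, whenever $y'\in Y$ and $y'_i<y_i$, some $j$ satisfies $y_i-y'_i\le L(y'_j-y_j)$. The infimum of these bounds is denoted by $\mu(y)$. The points with $\mu(y)<\infty$ form the *properly nondominated set* $Y_{PN}$.

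Directly from the definition, for $L>0$,

$$\mu(y)\le L\iff g_L(y'-y)\ge0\quad\text{for all }y'\in Y.\tag{1.1}$$

In particular, $\mu(y)\ge L$ if $y+sv^i_L\in Y$ for some $i$ and some $s>0$.

For a decision maker, a very large trade-off is hardly different from an unbounded one. This has motivated the study of solutions with a prescribed bound [7, 13]. Our subject is accordingly the size of $\mu$.

**Definition 1.2** [3]**.** The *ideal point* $y^I$ has coordinates $y^I_l=\min_{y\in Y}y_l$. Any $y^U<y^I$ is a *utopia point*.

We translate the utopia point to the origin, so that $Y\subseteq\mathbb R^m_>$. A nonempty set $Y\subseteq\mathbb R^m_>$ is called *admissible* if $Y+\mathbb R^m_\geqq$ is closed. All our lower bounds use compact subsets of $\mathbb R^m_>$. Such a set is admissible, has the origin as a utopia point, and is the image set of (MOP) with $X=Y$ and $f$ the identity.

## 2. Compromise programming

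For $\lambda\in\mathbb R^m_>$ and real $p\ge1$, set

$$A(\lambda,p,Y):=\operatorname*{argmin}_{y\in Y}\sum_{l=1}^m(\lambda_ly_l)^p,\qquad A_p(Y):=\bigcup_{\lambda>0}A(\lambda,p,Y).$$

The members of these sets are the *compromise solutions*. Normalizing $\lambda$ has no effect on them. If $Y$ is admissible, then $A(\lambda,p,Y)\neq\emptyset$, because a minimizer over $Y+\mathbb R^m_\geqq$ exists and must lie in $Y$.

Soleimani-damaneh and Zamani removed the closedness assumption from a classical inclusion [3, 4].

**Theorem A** [14]**.** *If the origin is a utopia point, then $A_p(Y)\subseteq Y_{PN}$ for all $p\ge1$.*

Their second proof gives an explicit bound $\mu(y)\le M_0$, where $M_0\ge(1+\|y\|_\infty)^{p-1}$. Without further information, exponential growth in $p$ is unavoidable. For example, $(2,1)$ minimizes $y_1^p+y_2^p$ on a short segment centred at that point with direction $(1,-2^{p-1})$.

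The application proposed in [14] is the approximation of properly efficient solutions, and there more information is available. Let $\bar y\in Y$ be a target with $\mu(\bar y)\le M$, where $M>1$. The *standard weights* $\lambda_l=1/\bar y_l$ give $\sum_l(y_l/\bar y_l)^p\le m$ for $y\in A(\lambda,p,Y)$. Hence, by (1.1),

$$\|y-\bar y\|_\infty\le M(m^{1/p}-1)\|\bar y\|_\infty.\tag{2.1}$$

Approximation as $p\to\infty$ goes back to Gearhart [4]. Li [8] used large powers to convexify the frontier. Büsing et al. [1] gave an exponent that recovers all nondominated points of a bounded integer problem, and Helfrich et al. [6] found tight approximation factors for weighted norms. Closest to our work are two papers of Neussel and Stein. In [10] they follow trade-off bounds through componentwise transformations, with applications to compromise programming. In [12] they give an exponent that suffices to approximate a point with a given trade-off bound within a given tolerance.

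Estimate (2.1) calls for large $p$, and then $M_0$ tends to infinity. We therefore ask what happens to the trade-offs of the *approximating* solutions. Theorem 3.1 answers this for the standard weights and Theorem 3.3 for the best weights. To our knowledge, neither the bounds independent of $p$ nor the matching examples have appeared before.

## 3. Main results

Fix $M>1$. The function $t\mapsto e^t+(m-1)e^{-Mt}$ is strictly convex, and has value $m$ and negative slope at $0$. So there is a unique $\tau>0$ with

$$e^\tau+(m-1)e^{-M\tau}=m.$$

Define

$$\kappa:=(m-1)(M+1),\qquad L^*:=me^{M\tau}-1 .$$

The slope at $\tau$ is positive, that is, $e^{(M+1)\tau}>(m-1)M$. Since $L^*=e^{(M+1)\tau}+m-2$, we get

$$L^*>\kappa-1\ge\max\{M,m-1\}.\tag{3.1}$$

Also $\kappa>m$ and $\tau<\ln m$. For fixed $m$, the root $\tau$ increases with $M$, so $m-e^\tau$ is exponentially small in $M$. Thus $L^*\sim m^{M+1}$ as $M\to\infty$.

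Let $\mathcal Y_M$ be the family of admissible sets $Y$ with $\mathbf 1\in Y$ and $\mu(\mathbf 1)\le M$. The standard weights for the target $\mathbf 1$ are equal, and we write

$$\mu_p(Y):=\sup\{\mu(y):y\in A(\mathbf 1,p,Y)\}.$$

On this family $M_0\ge2^{p-1}$. Targets off the diagonal are treated in Remark 3.2.

**Theorem 3.1.** *Let $M>1$ and $\Gamma_m(M):=\sup_{Y\in\mathcal Y_M}\liminf_{p\to\infty}\mu_p(Y)$.*

*(a) For every $m\ge2$,*
$$\sup_{Y\in\mathcal Y_M}\ \limsup_{p\to\infty}\ \mu_p(Y)=L^*.$$

*(b) $\Gamma_2(M)=M$.*

*(c) Fix $m\ge3$, and let $\omega>0$ solve $\omega e^\omega=(m-2)/e$. Then*
$$\Gamma_m(M)\sim(1+\omega)e^{\omega(M+1)}\qquad(M\to\infty).$$
*For each $M\ge1/\omega$ there is a triangle $Y\in\mathcal Y_M$ such that, for all large $p$, the set $A(\mathbf 1,p,Y)$ is a single point with $\mu>(1+\omega)e^{\omega(M+1)}$.*

*Proof.* Put

$$E(z):=\sum_le^{z_l},\qquad E_p(z):=\sum_l(1+z_l/p)^p,\qquad V(p):=\min_{y\in Y}\sum_ly_l^p,$$

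where $E_p$ is defined for $z>-p\mathbf 1$. As $p\to\infty$, the functions $E_p$ and their gradients converge locally uniformly to $E$ and its gradient. Moreover,

$$g_M(z)\ge0,\ \ E(z)\le m\quad\Longrightarrow\quad-M\tau\le z_l\le\tau\ \text{ for all }l.\tag{3.2}$$

Indeed, $t=\max_lz_l$ satisfies $z_l\ge-Mt$ for all $l$, so $e^t+(m-1)e^{-Mt}\le m$.

*Step 1: a limiting configuration.* Let $Y\in\mathcal Y_M$ and $L>\max\{M,m-1\}$. Suppose that $p_k\to\infty$ and $\mu_{p_k}(Y)>L$. We claim that there are $z\in\mathbb R^m$, $s\ge0$ and indices $i\ne j$ such that, with $v:=v^i_L$ and $q(r):=E(z+rv)$,

$$g_M(z)\ge0,\qquad q(0)\le m,\qquad q(s)\ge q(0),\qquad q'(s)\ge0,\tag{3.3}$$

$$(L-M)s\le z_i+Mz_j.\tag{3.4}$$

If in addition $V(p_k)\to\liminf_{p\to\infty}V(p)$, we claim also that

$$\sum_lz_le^{z_l}=0,\qquad E\big(\theta(z+sv)\big)\ge E(z)\quad\text{for all }\theta>0.\tag{3.5}$$

Choose $y^k\in A(\mathbf 1,p_k,Y)$ and $\hat y^k\in Y$ with $g_L(\hat y^k-y^k)<0$. Set

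$$z^k:=p_k(y^k-\mathbf 1),\qquad s_k:=p_k\max_l(\hat y^k_l-y^k_l).$$

Optimality of $y^k$ gives $s_k>0$. Along a subsequence, the smallest coordinate of $\hat y^k-y^k$ has a fixed index $i$. Then

$$0<\hat y^k\leqq\mathbf 1+(z^k+s_kv)/p_k.\tag{3.6}$$

Since $\mu(\mathbf 1)\le M$, both $g_M(z^k)$ and $g_M(z^k+s_kv)$ are nonnegative.

From $E_{p_k}(z^k)=V(p_k)\le m$ and Bernoulli's inequality, $\max_lz^k_l\le m-1$. Together with $g_M(z^k)\ge0$, this bounds $z^k$. The inequality

$$0\le g_M(z^k+s_kv)\le z^k_i-Ls_k+M\big(\max_lz^k_l+s_k\big)$$

then bounds $s_k$. Pass to a subsequence with $z^k\to z$ and $s_k\to s$.

The function $q_k(r):=E_{p_k}(z^k+rv)$ is convex on $[0,s_k]$. By (3.6) and optimality, $q_k(s_k)\ge q_k(0)$, so $q_k'(s_k)\ge0$. Taking limits gives (3.3) and $g_M(z+sv)\ge0$.

The inequality $q'(s)\ge0$ reads

$$Le^{z_i-Ls}\le e^s\sum_{l\ne i}e^{z_l}.\tag{3.7}$$

As $L>m-1$, the largest coordinate of $z+sv$ has an index $j\ne i$. Now $g_M(z+sv)\ge0$ yields (3.4).

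Finally, let $u^k$ be either $z^k$ or $z^k+s_kv$, with limit $u$. For $\theta>0$ and large $k$,

$$\sum_l(1+u^k_l/p_k)^{\theta p_k}\ge V(\theta p_k).$$

Under the additional assumption, this gives $E(\theta u)\ge\liminf_{p\to\infty} V(p)=E(z)$. For $u=z+sv$ this is the second part of (3.5). For $u=z$, differentiation at $\theta=1$ gives the first part.

*Step 2: the upper bound in (a).* Suppose that $\limsup_p\mu_p(Y)>L>L^*$. Step 1 applies, by (3.1). Let $r$ minimize $q$ on $[0,s]$, and put $u:=z+rv$. Then $E(u)\le m$. Also $q'(r)\ge0$, by minimality if $r<s$ and by (3.3) if $r=s$.

By (3.4), $u_i\ge-Mu_j$. By (3.2) applied to $z$, we have $u_l\ge-M\tau$ for $l\ne i$. If $u_j>\tau$, these inequalities give $g_M(u)\ge0$, contradicting (3.2). Hence $u_j\le\tau$ and $u_i\ge-M\tau$. Therefore

$$0\le q'(r)=E(u)-(L+1)e^{u_i}\le m-(L+1)e^{-M\tau}<0,$$

a contradiction.

*Step 3: the lower bound in (a).* Let $0<L<L^*$. Take $t<\tau$ close to $\tau$, and then $M'<M$ close to $M$. The vector $z:=t(1,-M',\dots,-M')$ then satisfies

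$$g_M(z)>0,\qquad(L+1)e^{z_m}<E(z)<m.$$

Thus $\nabla E(z)^Tv^m_L>0$. For small $s>0$, the vector $z':=z+sv^m_L$ has $g_M(z')>0$ and $E(z')>E(z)$. Put $p_k:=k!$ and

$$Y:=\{\mathbf 1\}\cup\{\mathbf 1+z/p_k,\ \mathbf 1+z'/p_k:k\ge k_0\}.$$

For large $k_0$, this is a compact member of $\mathcal Y_M$.

Consider the values of $\sum_ly_l^{p_k}$ on $Y$ as $k\to\infty$. At the two points of index $k$, they tend to $E(z)$ and $E(z')$. Points of smaller index have first coordinate at least $1+kt/p_k$, and hence value at least $1+kt$. All remaining points lie within $O(1/(kp_k))$ of $\mathbf 1$, so their values are $m+o(1)$ uniformly. For large $k$, the unique minimizer is therefore $\mathbf 1+z/p_k$. The presence of $\mathbf 1+z'/p_k$ forces $\mu\ge L$ at that point. This proves (a).

*Step 4: proof of (b).* Let $m=2$, and suppose that $\liminf_p\mu_p(Y)>L>M$. Apply Step 1 along a sequence on which $V$ tends to its lower limit, so that (3.5) holds. We may assume $i=2$ and $j=1$.

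From $E(z)\le2$ we get $z_1+z_2\le0$. With (3.4),

$$0\le(L-M)s\le z_2+Mz_1\le(M-1)z_1.$$

If $z_1=0$, then $z_2=s=0$ and (3.7) gives $L\le1$, which is false. Hence $z=(t,-b)$ with $0<t\le b\le Mt$.

If $s=0$, then (3.7) and (3.5) give $L\le e^{t+b}=b/t\le M$, a contradiction. If $s>0$, take $\theta=t/(t+s)$. Then

$$\theta(z+sv)=\Big(t,\ -\frac{t(b+Ls)}{t+s}\Big).$$

The second coordinate is less than $-b$ because $Lt>b$. This contradicts (3.5), so $\Gamma_2(M)\le M$.

For equality, take $Y=\{\mathbf 1+r(1,-M):0\le r\le1/(2M)\}$. Every point other than the far endpoint has $\mu\ge M$, and that endpoint is not optimal for large $p$.

*Step 5: the triangle in (c).* Let $b:=M\omega\ge1$. Define $t>\omega$ by $te^t=(m-2)/e+be^{-b}$, and put

$$z:=(t,-1,\dots,-1,-b),\qquad L:=e^b\Big(e^t+\frac{m-2}e\Big),\qquad v:=v^m_L .$$

Then $L>(1+\omega)e^{\omega(M+1)}$ and $g_M(z)=Mt-b>0$. Furthermore,

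$$\nabla E(z)^Tz=\nabla E(z)^Tv=0.$$

The first two coordinates show that $z$ and $v$ are linearly independent. By strict convexity, $z$ is the unique minimizer of $E$ on the plane that they span.

Choose $\gamma>0$ such that $g_M>0$ on the segment $[z-\gamma v,z+\gamma v]$. Let

$$\Delta:=\operatorname{conv}\{0,\ z-\gamma v,\ z+\gamma v\},\qquad Y:=\mathbf 1+c\Delta,$$

with $c>0$ small enough that $Y\subseteq\mathbb R^m_>$. Then $Y\in\mathcal Y_M$. The compromise problem amounts to minimizing the strictly convex function $E_p$ over $pc\Delta$.

Fix a closed disc centred at $z$ in the relative interior of $2\Delta$. For large $p$, this disc lies in $pc\Delta$, and $E_p(z)$ is smaller than every value of $E_p$ on its boundary circle. By convexity, the unique minimizer lies inside the disc. The compromise solution is thus in the relative interior of $Y$. The direction $v$ is feasible there, so $\mu\ge L$.

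*Step 6: the upper bound in (c).* Fix $\eta>0$ and put $L:=(1+\eta)(1+\omega)e^{\omega(M+1)}$. Suppose that $\Gamma_m(M)>L$ for arbitrarily large $M$. For each such large $M$, Step 1 gives $z,s,i,j$ satisfying (3.3)–(3.5). The asymptotic notation below refers to $M\to\infty$.

By (3.2) and (3.4), $s=O(M/L)$. From $q(s)\ge q(0)$ and (3.7),

$$e^{z_i}\le e^{z_i-Ls}+m(e^s-1)=O(M/L).$$

Since $L$ is exponential in $M$, both $s$ and $|z_i|e^{z_i}$ are $o(1/M)$.

The function $\chi(x):=xe^x+1/e$ is nonnegative, and is bounded away from zero outside each neighbourhood of $-1$. The equation in (3.5) becomes

$$z_je^{z_j}+\sum_{l\ne i,j}\chi(z_l)=\omega e^\omega+o(1/M).\tag{3.8}$$

Consequently $z_j\le\omega+o(1/M)$. On the other hand, (3.4) gives $Ls-z_i\le M(z_j+s)$, so (3.7) implies

$$L\le(1+o(1))\,e^{Mz_j}\sum_{l\ne i}e^{z_l}.\tag{3.9}$$

The sum is at most $m$, so $z_j\ge\omega-O(1/M)$. Thus $z_j\to\omega$, and (3.8) forces $z_l\to-1$ for $l\ne i,j$. The sum in (3.9) therefore tends to $e^\omega+(m-2)/e=(1+\omega)e^\omega$. We obtain $L\le(1+o(1))(1+\omega)e^{\omega(M+1)}$, contrary to the choice of $L$. $\square$

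**Remark 3.2.** Consider any target $\bar y>0$ with its standard weights, and let $\rho:=\max_l\bar y_l/\min_l\bar y_l$. Over the admissible sets with $\mu(\bar y)\le M$, the worst-case upper limit of the trade-offs lies between

$$\rho^{-1}e^{\tau(\rho M+1)}\qquad\text{and}\qquad\rho\,m^{\rho M+1}.$$

For the upper estimate, divide the $l$th objective by $\bar y_l$. This changes trade-offs by a factor of at most $\rho$ in either direction, so Theorem 3.1(a) applies with $\rho M$.

For the lower estimate, order the objectives so that $\bar y_1=\rho\bar y_m$. Repeat Step 3 around $\bar y$, with $\sum_le^{z_l/\bar y_l}$ in place of $E$ and $z=t\bar y_1(1,-M',\dots,-M')$. The value at $z$ is still less than $m$, and the derivative along $v^m_L$ is positive when $L<\rho^{-1}e^{t(\rho M'+1)}$.

We now allow the weights to depend on the problem. For $0<\delta<1/\kappa$, define

$$K(\delta):=\big(1-(m-1)\delta\big)\ln\big(m-m(m-1)\delta\big)+(m-1)\delta\ln(m\delta),\qquad\varphi(\delta):=\frac{K(\delta)}{1-\kappa\delta}.$$

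Thus $K(\delta)$ is the relative entropy of $(1-(m-1)\delta,\delta,\dots,\delta)$ with respect to the uniform distribution. Let $\delta^*:=1/(L^*+1)$. On $[\delta^*,1/\kappa)$, the function $\varphi$ increases strictly from $\tau$ to $+\infty$ (see Remark 3.4). Set

$$\Phi(L):=\begin{cases}+\infty,&0<L\le\kappa-1,\\ \varphi\big(1/(L+1)\big),&\kappa-1<L<L^*,\\ \tau,&L^*\le L\le\infty.\end{cases}$$

**Theorem 3.3.** *Let $M>1$, $0<\varepsilon<1$ and $0<L\le\infty$.*

*(a) Suppose that $L>\kappa-1$ and*
$$p\ge1+\Phi(L)\Big(\frac M\varepsilon+1\Big)+\ln\big(1+\min\{L,L^*\}\big).$$
*For every admissible $Y$ and every $\bar y\in Y$ with $\mu(\bar y)\le M$, some $y\in A_p(Y)$ satisfies*
$$\|y-\bar y\|_\infty\le\varepsilon\|\bar y\|_\infty\qquad\text{and}\qquad\mu(y)\le L.\tag{3.10}$$

*(b) Suppose that*
$$1\le P<1+\Phi(L)\Big(\frac M\varepsilon-M\Big).$$
*There is a finite set $Y\in\mathcal Y_M$ such that no point of $\bigcup_{1\le p\le P}A_p(Y)$ satisfies (3.10) for $\bar y=\mathbf 1$.*

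The function $h$ used for (a) is an entropic smoothing, in the sense of Nesterov [9], of the augmented Tchebycheff function [15]. Controlling trade-offs by such piecewise linear functions, at the cost of a factor of order $m$, is classical [2, 7]. The point here is that the smoothed minimizer is a compromise solution, with an exponent that (b) shows to be asymptotically optimal.

*Proof.* We use the following comparison, proved in Remark 3.5. For $a,x,\beta>0$ and $p\ge1$,

$$\frac{x^p-a^p}{pa^{p-1}}-\frac{e^{\beta(x-a)}-1}\beta\quad\begin{cases}\ge0&\text{if }\beta\max\{a,x\}\le p-1,\\ \le0&\text{if }\beta\min\{a,x\}\ge p-1.\end{cases}\tag{3.11}$$

(a) We may assume $L\le L^*$. Put

$$\delta:=\frac1{L+1},\qquad\Phi:=\varphi(\delta),\qquad\beta:=\frac{M\Phi}{\varepsilon\|\bar y\|_\infty},\qquad Z:=\beta(Y-\bar y).$$

Let $\Pi:=\{\pi:\sum_l\pi_l=1,\ \pi\geqq\delta\mathbf 1\}$, which contains $\mathbf 1/m$, and define

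$$h(z):=\max_{\pi\in\Pi}\sum_l\pi_l\big(z_l-\ln(m\pi_l)\big).$$

The function $h$ is continuous, $h(0)=0$, and $h(z)\ge\frac1m\sum_lz_l$. For $\pi\in\Pi$ and any vector $d$, we have $\pi^Td\le\delta\min_ld_l+(1-\delta)\max_ld_l=\delta g_L(d)$. Hence

$$h(z')-h(z)\le\delta\,g_L(z'-z).\tag{3.12}$$

The set $Z+\mathbb R^m_\geqq$ is closed and bounded below, so $h$ attains its minimum there at some $z^*$. By (3.12), $h(z')<h(z)$ whenever $z'\leqq z$ and $z'\ne z$. Therefore $z^*=\beta(y^*-\bar y)$ for some $y^*\in Y$. Relations (3.12) and (1.1) give $\mu(y^*)\le L$.

Let $t=z^*_j$ be the largest coordinate of $z^*$. Since $\mu(\bar y)\le M$, we have $t\ge0$ and $z^*_l\ge-Mt$ for all $l$. Using the vector $\pi\in\Pi$ with $\pi_l=\delta$ for $l\ne j$, we get

$$0=h(0)\ge h(z^*)\ge(1-\kappa\delta)t-K(\delta).$$

Thus $t\le\Phi$ and $\|z^*\|_\infty\le M\Phi$. So $y^*$ satisfies (3.10).

It remains to find weights for $y^*$. Let $\pi$ now attain the maximum defining $h(z^*)$. Its first-order optimality condition is

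$$\sum_l\sigma_l\big(z^*_l-\ln(m\pi_l)\big)\le h(z^*)\qquad\text{for all }\sigma\in\Pi.$$

Together with Jensen's inequality, this gives, for all $z$ and all $\sigma\in\Pi$,

$$\sum_l\sigma_l\big(z_l-\ln(m\sigma_l)\big)\le h(z^*)+\sum_l\sigma_l\ln\frac{\pi_le^{z_l-z^*_l}}{\sigma_l}\le h(z^*)+\ln\sum_l\pi_le^{z_l-z^*_l}.$$

Maximizing over $\sigma$ and using $h\ge h(z^*)$ on $Z$, we obtain

$$\sum_l\pi_le^{\beta(y_l-y^*_l)}\ge1\qquad\text{for all }y\in Y.\tag{3.13}$$

Let $c:=(p-1)/\beta$. Since $\beta y^*_l\le\Phi(M/\varepsilon+1)$, the assumption on $p$ gives $\beta(c-y^*_l)\ge\ln(1/\delta)$ for all $l$. Given $y\in Y$, put $\hat y_l:=\min\{y_l,c\}$. The inequality in (3.13) also holds for $\hat y$, because any truncated coordinate contributes at least $1$ by itself. By (3.11),

$$\sum_l\pi_l\frac{y_l^p-(y^*_l)^p}{p(y^*_l)^{p-1}}\ \ge\ \sum_l\pi_l\frac{\hat y_l^p-(y^*_l)^p}{p(y^*_l)^{p-1}}\ \ge\ \frac1\beta\Big(\sum_l\pi_le^{\beta(\hat y_l-y^*_l)}-1\Big)\ \ge\ 0.$$

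Hence $y^*\in A(\lambda,p,Y)$ for $\lambda_l^p=\pi_l(y^*_l)^{1-p}$.

(b) Choose $\varepsilon'\in(\varepsilon,1)$ and $0<T<\Phi(L)$ with $P-1\le MT(1/\varepsilon'-1)$. If $L<L^*$, then $\Phi(L)>\tau$, and we also arrange that $T\ge\tau$. Put $\beta:=MT/\varepsilon'$ and $w:=(1,-M,\dots,-M)$. Then

$$P-1\le\beta(1-\varepsilon'),\qquad\|Tw\|_\infty>\beta\varepsilon.\tag{3.14}$$

We first construct a finite chain $z^0,\dots,z^J$ with these properties:

1. $0<z^k_1\le T$ and $z^k_l\ge-Mz^k_1$ for all $k,l$;
2. $\sum_le^{z^0_l}<m$;
3. $g_L(z^{k+1}-z^k)<0$ for $0\le k<J$;
4. $\|z^J\|_\infty>\beta\varepsilon$.

If $L\ge L^*$, then $T<\tau$, and we take $J=0$ and $z^0=Tw$.

Suppose that $L<L^*$. By the definition of $\Phi$, there is $\delta\in(\delta^*,1/\kappa)$ with $\varphi(\delta)>T$ and $L':=1/\delta-1>L$. Set

$$\pi:=(1-(m-1)\delta,\delta,\dots,\delta),\qquad\xi:=K(\delta)-(1-\kappa\delta)T>0,\qquad z^0_l:=\ln(m\pi_l)-\xi.$$

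Then $\sum_le^{z^0_l}=me^{-\xi}$, which gives property 2. Moreover,

$$\pi^Tz^0=(1-\kappa\delta)T=\pi^T(Tw)>0.$$

The first coordinate of $z^0$ is its largest, so it is positive. Since $\delta>\delta^*$, we also have $z^0_1<\ln(m\pi_1)<\tau\le T$.

The vectors that are orthogonal to $\pi$ and have equal coordinates $2,\dots,m$ form a line. Both $Tw-z^0$ and $u:=\sum_{i=2}^mv^i_{L'}$ lie on this line and have positive first coordinate. Hence $Tw-z^0=\ell u$ for some $\ell>0$.

Fix an integer $N_0$ with $N_0\ge\kappa\delta(N_0+1)$, and take an integer $N>N_0$. Starting at $z^0$, add the vectors

$$\frac\ell Nv^2_{L'},\ \dots,\ \frac\ell Nv^m_{L'}$$

one at a time, for $N-N_0$ complete rounds. The points visited form the chain. Property 3 holds because $g_L(v^i_{L'})=L-L'<0$.

Each point of the chain has the form

$$z=Tw-\frac\ell N\sum_{i=2}^mc_iv^i_{L'},$$

where all $c_i$ belong to $\{a,a+1\}$ for some integer $a\ge N_0$. Its first coordinate lies in $[z^0_1,T]$. For $i\ge2$,

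$$z_i+Mz_1=\frac\ell N\Big(\frac{c_i}\delta-(M+1)\sum_{l=2}^mc_l\Big)\ge\frac\ell{N\delta}\big(a-\kappa\delta(a+1)\big)\ge0.$$

This proves property 1. The last point is $Tw-(N_0\ell/N)u$, so (3.14) gives property 4 for large $N$.

In both cases, let $Z$ consist of $0$ and all cyclic coordinate shifts of the chain points, and put $Y:=\mathbf 1+Z/\beta$. By property 1, $g_M\ge0$ on $Z$, and all coordinates of points of $Y$ are at least $1-\varepsilon'$. Thus $Y\in\mathcal Y_M$. By properties 3 and 4, every point of $Y\setminus\{\mathbf 1\}$ either has $\mu>L$ or lies farther than $\varepsilon$ from $\mathbf 1$.

It remains to show that $\mathbf 1\notin A_p(Y)$ for $p\le P$. Let $y^0:=\mathbf 1+z^0/\beta$. By (3.11), (3.14) and property 2,

$$\sum_l(y^0_l)^p-m\le\frac p\beta\Big(\sum_le^{z^0_l}-m\Big)<0.$$

For any $\lambda>0$, the average of $\sum_l(\lambda_ly_l)^p$ over the $m$ cyclic shifts $y$ of $y^0$ is therefore

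$$\frac1m\Big(\sum_l\lambda_l^p\Big)\Big(\sum_l(y^0_l)^p\Big)<\sum_l\lambda_l^p.$$

So one of these shifts has a smaller value than $\mathbf 1$. $\square$

**Remark 3.4.** We verify the stated properties of $\varphi$. By (3.1), $\delta^*<1/\kappa$. We have $m\delta^*=e^{-M\tau}$ and $m(1-(m-1)\delta^*)=e^\tau$. Since

$$K'(\delta)=(m-1)\ln\frac\delta{1-(m-1)\delta},$$

it follows that $K(\delta^*)=\tau(1-\kappa\delta^*)$ and $K'(\delta^*)=-\kappa\tau$. In particular, $\varphi(\delta^*)=\tau$.

The numerator of $\varphi'$ is $(1-\kappa\delta)K'+\kappa K$. It vanishes at $\delta^*$ and has derivative $(1-\kappa\delta)K''>0$, so $\varphi$ increases strictly after $\delta^*$. Finally, $K$ has a positive limit at $1/\kappa$ because $1/\kappa\ne1/m$. Hence $\varphi\to+\infty$ there.

**Remark 3.5.** To prove (3.11), denote its left side by $\psi(x)$. Then $\psi(a)=0$, and $\psi'(u)=(u/a)^{p-1}-e^{\beta(u-a)}$ has the sign of

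$$\int_a^u\Big(\frac{p-1}r-\beta\Big)\,dr.$$

For $u$ between $a$ and $x$, the product $(u-a)\psi'(u)$ is thus nonnegative in the first case and nonpositive in the second. This gives (3.11). Its use above is an instance of the principle that increasing convex transformations preserve supported points [11].

**Remark 3.6.** Unlike Theorem A, Theorem 3.3(a) fails without closedness. Let $w^1,\dots,w^m$ be the cyclic shifts of $(1,-M,\dots,-M)$, and let $S$ be the union of the segments $[\mathbf 1,\mathbf 1+w^j/(2M)]$. Let $Y$ consist of the open set $S+\mathbb R^m_>$ and the $m+1$ endpoints. Then $\mu(\mathbf 1)\le M$, and only endpoints can be compromise solutions. Since $\sum_jw^j<0$, each weighted $p$-norm decreases from $\mathbf 1$ along one of the segments, and these lie in the closure of $Y$. So every compromise solution is at distance $1/2$ from $\mathbf 1$.

**Remark 3.7.** For $m=3$ and $M=10$, we have $\kappa-1=21$ and $L^*\approx1.77\times10^5$. Rounded values of $\Phi$ are as follows.

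| $L$ | $\le21$ | $43$ | $219$ | $\ge L^*$ |
|---|---|---|---|---|
| $\Phi(L)$ | $\infty$ | $1.76$ | $1.16$ | $1.10$ |

For small $\varepsilon$, raising the exponent by about five percent and choosing the weights as in Theorem 3.3(a) lowers the guaranteed trade-off bound from about $177{,}000$ to $219$.

## 4. Conclusion

For admissible problems and standard weights, the trade-off bound in Theorem A can be replaced, for large $p$, by one that does not depend on $p$. Exponential dependence on the bound $M$ of the target remains. For a diagonal target, a suitable sequence of exponents removes this loss when $m=2$. When $m\ge3$, it can persist for all large exponents, even in a linear program.

Other weights achieve trade-off bounds linear in $M$, and $\Phi$ gives the exact asymptotic cost in the exponent. The same constant $L^*$ appears in both theorems: it is the worst-case upper limit for the standard weights at a diagonal target, and also the smallest trade-off bound compatible with the best approximation rate.

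The exact value of $\Gamma_m(M)$ for $m\ge3$ and fixed $M$ is not determined here, nor is the exact constant in Remark 3.2.
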